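\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A sharp sampling condition for the drift of a subsampled Rosenblatt random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear drift is perturbed by the random walk of step $1/N$ that approximates the Rosenblatt process of known index $H\in(\frac12,1)$. Bertin, Torres and Tudor proved consistency of a pseudo-likelihood estimator from $N^\alpha$ steps when $\alpha>2-2H$. We show that no estimator and no choice of observation times can weaken this condition once successive observations are at least $k_0$ steps apart. The constant $k_0$ depends only on $H$ and on the law of the innovations, which are Gaussian or, more generally, subgaussian with a semiconvex log-density. The proof bounds the Fisher information by a constant times $\sum_j(t_j-t_{j-1})^{2-2H}$. On regular grids an explicit unbiased estimator attains the corresponding rate. This estimator also applies when every step is observed; the lower bound does not.
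\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G18, 62M09, 62C20.

\section{Introduction}

Self-similar processes with stationary increments and index $H>\frac12$ are standard models of long memory. The Gaussian one is fractional Brownian motion. The simplest non-Gaussian one is the Rosenblatt process, which arises from sums of squares of strongly dependent Gaussian variables (see \cite{Ta}, \cite{DM}) and is a double Wiener--It\^o integral (see \cite{Tu}). No usable formula is known for its densities. Torres and Tudor \cite{ToTu} approximated it by a quadratic form $Z^N$ in independent variables $\xi_i$, one for each time step of length $1/N$. We call $Z^N$ the Rosenblatt random walk.

Bertin, Torres and Tudor \cite{BTT} proposed to use this walk as a statistical model. They estimated $a$ from the first $N^\alpha$ steps of
\begin{equation}\label{model}
Y_t=at+Z^N_t .
\end{equation}
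With fractional Brownian noise their condition for consistency is $\alpha>1$, which means that the time horizon grows. With the walk and Gaussian innovations it is only $\alpha>2-2H$ (see Lemma 1 and Theorem 1 of \cite{BTT}). This exponent comes from an inequality between harmonic and arithmetic means. Moreover, as the authors point out, their estimator involves the unobserved variables $\xi_i$. Their work therefore leaves open whether $2-2H$ has a statistical meaning.

Later work has mostly concerned the limiting process. Estimators from long observation periods were studied in \cite{NT} and \cite{ST}. \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} showed that the drift of an equation driven by the Rosenblatt process can be recovered from high-frequency data on a bounded interval; see also \cite{CK}. These are upper bounds on the estimation error. The Malliavin nondegeneracy of Rosenblatt vectors of fixed dimension is studied in \cite{LNNT}. We have found no published lower bound for (\ref{model}).

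Our aim is to prove such a bound and to match it. Suppose that $Y$ is observed at deterministic multiples $0=t_0<t_1<\dots<t_n=T$ of $1/N$, and call this design {\it $k$-separated} if $t_j-t_{j-1}\geq k/N$ for all $j$. The index $H$ is known, and the innovations satisfy condition (A) of Section \ref{prelim}, which includes the Gaussian case. We prove that there are constants $k_0$ and $C$, independent of $N$ and of the design, such that the Fisher information about $a$ in every $k_0$-separated design satisfies
\begin{equation}\label{main}
\FI\leq C\sum_{j=1}^n(t_j-t_{j-1})^{2-2H}\leq C\,n^{2H-1}T^{2-2H}.
\end{equation}
This is the order one would find for independent increments of the same sizes. On a regular grid with $n\geq16$ we construct an unbiased estimator whose variance is at most a constant times the inverse of the right-hand side. Consequently, {\it if one keeps every $k$-th observation in the model of \cite{BTT}, with $k\geq k_0$ fixed, a consistent estimator exists if and only if $\alpha>2-2H$}, and the optimal error is of order $N^{1-H-\alpha/2}$.

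Our estimator also covers the case $k=1$ of \cite{BTT}. There it is consistent almost surely and in every $L^p$ under their condition, and it uses the observations alone. The lower bound does not cover $k<k_0$, and we do not compute $k_0$. Some separation is needed for (\ref{main}), since in the Gaussian case $\FI=\infty$ for $k=1$ and $k=2$.

We bound the information by integration by parts, as Gobet \cite{Go} did for diffusions. This requires a motion of the innovations that shifts all the observed increments by prescribed amounts. For the walk, moving one increment disturbs all later ones. The corrections form a triangular random system whose diagonal can be arbitrarily small and whose coefficients have long memory. The main work is to invert this system uniformly in its size. One cannot instead replace the walk by the process: for fixed $k$ and Gaussian innovations their laws are asymptotically singular (Proposition \ref{sing}). A similar failure of approximation is known for GARCH models and their diffusion limits \cite{Wa}.

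The estimator rests on an idea of Tudor and Viens \cite{TV}, extended to longer filters in \cite{CTV}: the leading fluctuation of the quadratic variation of a Rosenblatt process is a multiple of the process itself. To our knowledge, quadratic variations were first used to recover its drift in \cite{CKM}. Here we must also deal with the discretization and with the diagonal omitted from the walk.

The plan is the following. Section \ref{prelim} sets up the model and the integration by parts. Section \ref{lower} proves (\ref{main}), Section \ref{upper} constructs the estimator, and Section \ref{threshold} combines them. The Appendix contains two lemmas on the Rosenblatt kernel.

\section{Preliminaries}\label{prelim}

Fix $H\in(\frac12,1)$ and put $d=H/2$. Let
$$\kappa(u,s)=c_H\,(u/s)^d(u-s)^{d-1}1_{\{0<s<u\}},$$
where $c_H>0$ is chosen so that
$$\int_0^\infty\kappa(u,s)\kappa(u',s)\,ds=R(u-u'),\qquad R(x)=\sqrt{H(2H-1)/2}\;|x|^{H-1}.$$
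The Rosenblatt process at time $t$ is the double Wiener--It\^o integral of $F_t(s,s')=\int_0^t\kappa(u,s)\kappa(u,s')\,du$ (see \cite{Tu}). Let $e_i=\sqrt N\,1_{((i-1)/N,\,i/N)}$, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean zero and variance one. At multiples $t$ of $1/N$ the walk is
$$Z^N_t=\sum_{i\neq l}\langle F_t,e_i\otimes e_l\rangle\,\xi_i\xi_l .$$
In \cite{BTT} the single value $Z^N_{1/N}$ is modified. Neither the designs of Theorem \ref{thm1} nor the estimator of Theorem \ref{thm2} use this value.

For the lower bound we make the following assumption.
\begin{description}
\item[(A)] The variable $\xi_1$ has a density $e^{-U}$ with $U\in C^2(\R)$. For some constant $L$ we have $U''\leq L$ and $\E e^{x\xi_1}\leq e^{Lx^2}$ for all $x\in\R$.
\end{description}
It holds for the standard normal law and for standardized finite mixtures of nondegenerate normal laws. It implies that the density is bounded, because
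$$1\geq e^{-U(x)}\int_\R e^{-U'(x)h-Lh^2/2}\,dh\geq e^{-U(x)}\sqrt{2\pi/L}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H$ and $L$.

The homogeneity of $\kappa$ gives $Z^N_{m/N}=N^{-H}Z^1_m$. Thus multiplying time by $\lambda$ and the data by $\lambda^H$ changes the parameters as follows:
\begin{equation}\label{scale}
(N,a)\longmapsto(N/\lambda,\;a\lambda^{H-1}).
\end{equation}

We work in $L^2(0,T)$, with norm $\|\cdot\|$, and identify a vector $(x_i)\in\R^{NT}$ with the step function $\sum_ix_ie_i$. Let $\Pi$ be the orthogonal projection onto these step functions. Let $K$ be the operator $K\psi(u)=\int\kappa(u,s)\psi(s)\,ds$. It is bounded, since $KK^*$ has kernel $R(u-u')$. With $I_j=(t_{j-1},t_j)$, set
$$A_j=K^*1_{I_j}K,\qquad E_{ji}=\int_{I_j}(Ke_i)^2,\qquad D_j=\sum_iE_{ji}\,e_i\otimes e_i,\qquad B_j=\Pi A_j\Pi-D_j .$$
Here $A_j$ has kernel $F_{t_j}-F_{t_{j-1}}$, and $D_j$ is the omitted diagonal. The observed increments are
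$$y_j=a(t_j-t_{j-1})+\zeta_j,\qquad \zeta_j=\langle B_j\xi,\xi\rangle,\qquad j=1,\dots,n .$$

Let $P_a$ be the law of $y$. Following Huber (\cite{Hu}, Section 4.4), we define the Fisher information $\FI$ as the least constant such that
$$\Big(\frac{d}{da}\E_a\Phi(y)\Big)^2\leq\FI\;\E_a\Phi(y)^2\qquad\mbox{for all }\Phi\in C^1_c(\R^n).$$
It does not depend on $a$. Taking $0\leq\Phi\leq1$ and integrating in $a$, we get
\begin{equation}\label{tv}
d_{TV}(P_a,P_{a'})\leq|a-a'|\sqrt{\FI}.
\end{equation}
If $|a-a'|=1/(2\sqrt\FI)$, this distance is at most $\frac12$. Any estimator $\tilde a$ then errs by at least $|a-a'|/2$ with probability at least $\frac14$ under one of the two laws. Hence
\begin{equation}\label{risk}
\sup_a\E_a(\tilde a-a)^2\geq\frac1{64\,\FI}.
\end{equation}

We write $\nabla$ for the gradient in $\xi$, and $|\cdot|$ for the Euclidean norm of a vector or an array. Let $W^{1,2}$ be the Sobolev space with norm $\|v\|_{1,2}^2=\E|v|^2+\E|\nabla v|^2$.

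\begin{lemma}\label{ibp}
Assume (A). If $v\in W^{1,2}$ is a vector field on $\R^{NT}$ such that $\langle\nabla\zeta_j,v\rangle=t_j-t_{j-1}$ almost surely for every $j$, then $\FI\leq C\|v\|_{1,2}^2$.
\end{lemma}
{\bf Proof: } For a smooth compactly supported field $w$ put $\delta(w)=\sum_i(U'(\xi_i)w_i-\partial_iw_i)$. Integration by parts gives $\E\langle\nabla\Psi,w\rangle=\E\Psi\delta(w)$ for $\Psi\in C^1$. Taking $\Psi=\delta(w)$ and integrating by parts again,
$$\E\delta(w)^2=\E\sum_iU''(\xi_i)w_i^2+\E\sum_{i,l}\partial_iw_l\,\partial_lw_i\leq C\|w\|_{1,2}^2 .$$
Now take $\Psi=\Phi(y)$, whose gradient grows at most linearly in $\xi$. The inequality $(\E\langle\nabla\Psi,w\rangle)^2\leq C\|w\|_{1,2}^2\,\E\Psi^2$ extends to all $w\in W^{1,2}$ by truncation and mollification. For $w=v$ we have $\E\langle\nabla\Psi,v\rangle=\sum_j(t_j-t_{j-1})\E\partial_j\Phi(y)=\frac d{da}\E_a\Phi(y)$. \qed

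\section{The information bound for separated observations}\label{lower}

In this section we assume (A) and construct the field $v$. Under (\ref{scale}), all terms of (\ref{main}) are multiplied by $\lambda^{2-2H}$, so we may take $N=1$. The times $t_j$ are then integers, and we suppose that $\ell_j:=t_j-t_{j-1}\geq k$.

We begin with directions whose images under $K$ live in a single interval $I_l$. Fix orthonormal functions $\phi_1,\dots,\phi_9\in C_c^\infty(\frac14,\frac34)$ with $\int\phi_1>0$. We take nine of them in order to have negative moments of order eight. For $1\leq b\leq 9$ put
$$\phi_{l,b}(u)=\ell_l^{\,d-1/2}\phi_b\Big(\frac{u-t_{l-1}}{\ell_l}\Big),\qquad
\psi_{l,b}(s)=\frac{\sin\pi d}{\pi c_H}\,s^d\int_0^s(s-u)^{-d}\big(u^{-d}\phi_{l,b}(u)\big)'\,du .$$
The function $\psi_{l,b}$ vanishes on $(0,t_{l-1})$, and Abel's inversion formula gives $K\psi_{l,b}=\phi_{l,b}$. Let $\omega_l(i)=\max_b\sup_{(i-1,i)}|\psi_{l,b}|$.

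\begin{lemma}\label{dir}
For all real numbers $x_{l,b}$ and every $i$,
\begin{equation}\label{bessel}
\Big\|\sum_{l,b}x_{l,b}\psi_{l,b}\Big\|^2\leq C\sum_{l,b}x_{l,b}^2,
\end{equation}
\begin{equation}\label{env}
\sum_l\ell_l^{1-H}\omega_l(i)\leq Ck^{1/2-H}.
\end{equation}
\end{lemma}
{\bf Proof: } Let $\psi$ be the sum in (\ref{bessel}) and $\phi=K\psi=\sum x_{l,b}\phi_{l,b}$. With the seminorm $[\,\cdot\,]$ of the Appendix, (\ref{dual}) gives
$$|\langle\psi,K^*g\rangle|=|\langle\phi,g\rangle|\leq C[\phi]\,\|K^*g\|.$$
The operator $K$ is injective by uniqueness for Abel's equation. So $K^*$ has dense range and $\|\psi\|\leq C[\phi]$. In the double integral defining $[\phi]^2$, the square $I_l\times I_l$ contributes at most $C\sum_bx_{l,b}^2$, by scaling. The remaining pairs contribute at most
$$4\sum_l\int_{I_l}\phi(u)^2\int_{\R\setminus I_l}|u-u'|^{-1-H}\,du'\,du\leq C\sum_l\ell_l^{-H}\int_{I_l}\phi^2=C\sum_{l,b}x_{l,b}^2,$$
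because $\phi$ lives in the middle halves of the intervals. This proves (\ref{bessel}).

On the support of $\phi_{l,b}$ we have $u\geq t_l/4\geq\ell_l/4$, so $|(u^{-d}\phi_{l,b})'|\leq Ct_l^{-d}\ell_l^{\,d-3/2}$. Therefore $|\psi_{l,b}|\leq C\ell_l^{-1/2}$ on $I_l$, and the interval containing $(i-1,i)$ contributes at most $Ck^{1/2-H}$ to (\ref{env}). Later intervals contribute nothing. For $s\geq t_l$, an integration by parts gives
$$|\psi_{l,b}(s)|\leq C\ell_l^{1/2+d}(s/t_l)^d(s-t_{l-1})^{-1-d}.$$
Since $k\leq\ell_l\leq s-t_{l-1}$, it follows that for $t_l\leq i-1$,
$$\ell_l^{1-H}\omega_l(i)\leq C\ell_l\,(i/t_l)^d(k+i-t_{l-1})^{-1/2-H}\leq C\int_{I_l}(i/t)^d(k+i-t)^{-1/2-H}\,dt .$$
The last integrand has integral at most $Ck^{1/2-H}$ over $(0,i)$, as one sees by splitting at $i/2$ and using $H>\frac12$. \qed

Two errors prevent the direction $\Pi\psi_{l,b}$ from acting on $\zeta_l$ alone: the projection $\Pi$ and the omitted diagonal. Let $r=2/(1+H)$, with conjugate exponent $r'=2/(1-H)$, and write $\|\cdot\|_r$ for the norm of $L^r(0,T)$. For $l\leq j$ we measure the errors by
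$$\rho_{jl}=\frac{\ell_l^{1-H}}{\ell_j}\sum_b\Big(\|1_{I_j}(K\Pi\psi_{l,b}-\phi_{l,b})\|_r+\|D_j\psi_{l,b}\|\Big).$$

\begin{lemma}\label{rows}
For every $j$ we have $\sum_{l\leq j}\rho_{jl}\leq Ck^{1/2-H}$.
\end{lemma}
{\bf Proof: } Let $\pi_{mi}$ be the numbers of Lemma \ref{kernel} in the Appendix. For $u\in(m-1,m)$,
$$|K\Pi\psi_{l,b}(u)-\phi_{l,b}(u)|=\Big|\sum_{i\leq m}\int_{i-1}^i\big(Ke_i(u)-\kappa(u,s)\big)\psi_{l,b}(s)\,ds\Big|\leq\sum_{i\leq m}\pi_{mi}\,\omega_l(i).$$
Also $\|D_j\psi_{l,b}\|\leq\sum_iE_{ji}\,\omega_l(i)$. Splitting $I_j$ into its $\ell_j$ unit intervals, we see that both norms in $\rho_{jl}$ are at most
$$\sum_{m=t_{j-1}+1}^{t_j}\;\sum_{i\leq m}\pi_{mi}\,\omega_l(i).$$
Multiply by $\ell_l^{1-H}/\ell_j$, sum over $l$ using (\ref{env}), and then use $\sum_i\pi_{mi}\leq C$. \qed

We look for the vector field in the form
\begin{equation}\label{field}
v=\sum_{l,b}\ell_l^{1-H}z_l^b\;\Pi\psi_{l,b},\qquad z_l=z_l(\xi)\in\R^9 .
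\end{equation}
Define vectors $X_{jl}$ and $V_j$ in $\R^9$, linear in $\xi$, by
$$X_{jl}^b=2\,\frac{\ell_l^{1-H}}{\ell_j}\,\langle\xi,B_j\psi_{l,b}\rangle,\qquad V_j=X_{jj}.$$
The kernel of $B_j$ is supported in $(0,t_j)^2$, so $X_{jl}=0$ for $l>j$. The condition of Lemma \ref{ibp} is thus the triangular system
\begin{equation}\label{system}
V_j\cdot z_j+\sum_{l<j}X_{jl}\cdot z_l=1,\qquad j=1,\dots,n .
\end{equation}
Solving it produces long products of ratios $|X_{jl}|/|V_j|$. Lemma \ref{rows} alone does not control them, because long memory makes many numerators large together. The next lemma shows that the long-memory part of $X_{jl}$ is a multiple of a coordinate of $V_j$, so that the denominator absorbs it.

\begin{lemma}\label{chain}
Suppose that $k$ exceeds a constant depending only on $H$. Then each linear map $V_j$ has rank $9$ and $|\nabla V_j|\leq C$. There are vectors $G_{jl}\in\R^9$, linear in $\xi$, such that
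\begin{equation}\label{absorb}
|X_{jl}|+|\nabla X_{jl}|\leq C\rho_{jl}\,(1+|V_j|)(1+|G_{jl}|),\qquad l<j,
\end{equation}
and such that, for all $l_0<l_1<\dots<l_q$,
\begin{equation}\label{moments}
\E\prod_{h=0}^q\big(1+|V_{l_h}|^{-1}\big)^8\leq C^{q+1},\qquad
\E\prod_{h=1}^q\big(1+|G_{l_hl_{h-1}}|\big)^4\leq C^{q}.
\end{equation}
\end{lemma}
{\bf Proof: } {\it Step 1: negative moments.} Let $x\in\R^9$ be a unit vector, $\psi=\sum_bx_b\psi_{j,b}$ and $\phi=K\psi$. Then $\|\phi\|^2=\ell_j^H$, $\|\phi\|_{r'}\leq C$ and, by (\ref{bessel}), $\|\psi\|\leq C$. Hence
\begin{align*}
\langle B_j\psi,\psi\rangle&=\|1_{I_j}K\Pi\psi\|^2-\langle D_j\psi,\psi\rangle\\
&\geq\|\phi\|^2-2\|\phi\|_{r'}\|1_{I_j}(K\Pi\psi-\phi)\|_r-\|D_j\psi\|\,\|\psi\|\;\geq\;\ell_j^H(1-C\rho_{jj}).
\end{align*}
By Lemma \ref{rows} this is at least $\ell_j^H/2$ for large $k$. Since $B_j\psi$ vanishes after $t_j$ and $\psi$ vanishes before $t_{j-1}$, we get $\|1_{I_j}B_j\psi\|\geq c\,\ell_j^H$. In other words,
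$$V_j=V_j^0+M_j\,(\xi_i)_{t_{j-1}<i\leq t_j},\qquad M_jM_j^{*}\geq c\,\mathrm{Id},$$
where $M_j$ is a deterministic matrix and $V_j^0$ is measurable with respect to ${\cal F}_{j-1}=\sigma(\xi_i,\ i\leq t_{j-1})$.

We use Theorem 1.1 of \cite{RV}: if the coordinates of a random vector are independent with densities bounded by $\beta$, then its orthogonal projection onto any subspace of dimension $m$ has density at most $(C_0\beta)^m$, with $C_0$ universal. It shows that the conditional density of $V_j$ given ${\cal F}_{j-1}$ is at most $C$. Since $|x|^{-8}$ is locally integrable in $\R^9$, we obtain $\E\big((1+|V_j|^{-1})^8\mid{\cal F}_{j-1}\big)\leq C$. As $V_j$ is ${\cal F}_j$-measurable, successive conditioning gives the first bound in (\ref{moments}).

{\it Step 2: removal of the long-memory part.} Write $X^b_{jl}=\langle\xi,K^*g^b_{jl}+f^b_{jl}\rangle$, where
$$g^b_{jl}=2\,\frac{\ell_l^{1-H}}{\ell_j}\,1_{I_j}K\Pi\psi_{l,b},\qquad f^b_{jl}=-2\,\frac{\ell_l^{1-H}}{\ell_j}\,D_j\psi_{l,b}.$$
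The function $f^b_{jl}$ is supported in $(t_{l-1},t_j)$. By the definition of $\rho_{jl}$,
$$\|g^b_{jl}\|_r+\|f^b_{jl}\|\leq2\rho_{jl}\quad(l<j),\qquad
\|g^b_{jj}-2\ell_j^{-H}\phi_{j,b}\|_r+\|f^b_{jj}\|\leq2\rho_{jj}.$$
Since $\|\phi_{j,b}\|_r\leq C\ell_j^H$, Lemma \ref{sob} of the Appendix gives $|\nabla V_j|\leq C$, and $|\nabla X_{jl}|\leq C\rho_{jl}$ for $l<j$.

For $g$ supported in $I_j$, H\"older's inequality gives $|\int g|\leq\ell_j^{1/2-d}\|g\|_r$. On the other hand, $\ell_j^{-H}\int\phi_{j,1}=\ell_j^{1/2-d}\int\phi_1$. For large $k$ we thus have $\int g^1_{jj}\geq c\,\ell_j^{1/2-d}$, and for $l<j$ the number $\lambda^b_{jl}=\int g^b_{jl}\big/\int g^1_{jj}$ satisfies $|\lambda^b_{jl}|\leq C\rho_{jl}$. Define $G_{jl}$ by
$$X^b_{jl}=\lambda^b_{jl}V_j^1+\rho_{jl}G^b_{jl},$$
with $G_{jl}=0$ if $\rho_{jl}=0$. Then (\ref{absorb}) holds. Moreover $G^b_{jl}=\langle\xi,K^*g+f\rangle$, where $\|g\|_r+\|f\|\leq C$, the function $f$ is supported in $(t_{l-1},t_j)$, and $g$ is supported in $I_j$ and {\it has integral zero}.

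{\it Step 3: positive moments.} Let $G=(G_{l_hl_{h-1}})_{1\leq h\leq q}\in\R^{9q}$. For $x=(x_h)_{h\leq q}\in\R^{9q}$, Step 2 gives
$$x\cdot G=\Big\langle\xi,\;K^*\sum_hg_h+\sum_hf_h\Big\rangle,\qquad\|g_h\|_r+\|f_h\|\leq C|x_h| .$$
The $g_h$ have integral zero and live in the disjoint intervals $I_{l_h}$, so $\|K^*\sum_hg_h\|\leq C|x|$ by Lemma \ref{sob}. The function $f_h$ lives in the intervals $I_l$ with $l_{h-1}\leq l\leq l_h$. At most two of the $f_h$ are therefore nonzero at almost any point, and $\|\sum_hf_h\|\leq C|x|$. By (A) and independence, $\E e^{x\cdot G}\leq e^{C|x|^2}$. Finally,
$$\prod_{h=1}^q(1+|G_{l_hl_{h-1}}|)^4\leq\sum_{x\in\{-4,4\}^{9q}}e^{x\cdot G},$$
and the right-hand side has expectation at most $C^q$. \qed

We can now prove the lower bound.

\begin{theorem}\label{thm1}
Let $H\in(\frac12,1)$ and assume (A). There are $k_0$ and $C$, depending only on $H$ and $L$, such that for every $N$ and every $k_0$-separated design,
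$$\FI\leq C\sum_{j=1}^n(t_j-t_{j-1})^{2-2H}\leq C\,n^{2H-1}T^{2-2H}.$$
\end{theorem}
{\bf Proof: } Put $V_l^\dagger=V_l/|V_l|^2$. The recursion $z_j=V_j^\dagger\,(1-\sum_{l<j}X_{jl}\cdot z_l)$ solves (\ref{system}) almost surely. Iterating it gives the finite sum
$$z_j=\sum_{q\geq0}(-1)^q\sum_{l_0<\dots<l_q=j}\Theta_{l_0\dots l_q},\qquad
\Theta_{l_0\dots l_q}=V_{l_q}^\dagger\prod_{h=1}^q\big(X_{l_hl_{h-1}}\cdot V_{l_{h-1}}^\dagger\big).$$
We have $|V_l^\dagger|+|\nabla V_l^\dagger|\leq C|V_l|^{-1}(1+|V_l|^{-1})$. Apply the product rule, and pair the bound (\ref{absorb}) for $X_{l_hl_{h-1}}$ with the bound for $V^\dagger_{l_h}$. Since $(1+|V|)|V|^{-1}=1+|V|^{-1}$, no positive power of $|V_{l_h}|$ remains:
$$|\Theta_{l_0\dots l_q}|+|\nabla\Theta_{l_0\dots l_q}|\leq C^{q+1}\prod_{h=0}^q\big(1+|V_{l_h}|^{-1}\big)^2\;\prod_{h=1}^q\rho_{l_hl_{h-1}}\big(1+|G_{l_hl_{h-1}}|\big).$$
By the Cauchy--Schwarz inequality and (\ref{moments}), the right-hand side has $L^2$ norm at most $C^{q+1}\prod_h\rho_{l_hl_{h-1}}$. Each $\Theta_{l_0\dots l_q}$ is smooth outside finitely many subspaces of codimension $9$, hence on almost every line parallel to a coordinate axis. It therefore belongs to $W^{1,2}$, and its weak gradient is its classical gradient.

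Summing successively over $l_0,l_1,\dots,l_{q-1}$ with Lemma \ref{rows}, we find
$$\|z_j\|_{1,2}\leq C\sum_{q\geq0}\big(Ck^{1/2-H}\big)^q .$$
Choose $k_0$ so that Lemma \ref{chain} applies and the ratio of this series is at most $\frac12$ for $k\geq k_0$. Applying (\ref{bessel}) to the field (\ref{field}) and to each of its partial derivatives, we get
$$\|v\|_{1,2}^2\leq C\sum_l\ell_l^{2-2H}\|z_l\|_{1,2}^2\leq C\sum_l\ell_l^{2-2H}.$$
Lemma \ref{ibp} gives the first inequality. The second follows from the concavity of $x^{2-2H}$. \qed

\section{An estimator based on the observations alone}\label{upper}

Let now $k\geq1$ be arbitrary, $t_j=jk/N$ and $n\geq16$. Condition (A) is not needed in this section. Using (\ref{scale}) with $\lambda=N/k$, we take the step of the walk to be $\varepsilon=1/k$ and $I_j=(j-1,j)$. The data become
$$y_j=(k/N)^{-H}(Y_{t_j}-Y_{t_{j-1}})=\theta+\zeta_j,\qquad\theta=a\,(k/N)^{1-H}.$$
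Primes will denote differences in $j$, so that $A_j'=A_{j+1}-A_j$, and likewise for $B_j'$, $D_j'$ and $E_{ji}'$. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm; recall that $2\|A_j\|_\HS^2=1$. Put
$$\chi_j=1_{I_{j+1}}-1_{I_j},\qquad\gamma_j=4\|\Pi K^*\chi_j\|^2,\qquad\mu_j=2\|B_j'\|_\HS^2=\E(\zeta_{j+1}-\zeta_j)^2 .$$
These numbers depend only on $j$, $k$ and $H$. We have $c\leq\gamma_j\leq C$. Indeed, $\|K^*\chi_j\|$ does not depend on $j$, and testing against the step function $1_{I_{j+1}}$ gives
$$\|\Pi K^*\chi_j\|\geq\int_{I_{j+1}}\int_{I_{j+1}}\kappa(u,s)\,ds\,du\geq\frac{c_H}{d(d+1)}.$$

The first diagonal terms omitted from the walk act like a random drift proportional to $p_j=\int_{I_j}u^{2H-2}du$. To remove it we use weights $w_j$, supported in $n/2\leq j\leq n-1$, such that
\begin{equation}\label{weights}
\sum_jw_j=1,\qquad\sum_jw_jp_j=0,\qquad|w_j|\leq C/n .
\end{equation}
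Let $w^{(1)}$ and $w^{(2)}$ be the uniform probabilities on the integers of $[\frac n2,\frac{5n}8]$ and $[\frac{7n}8,n-1]$, and let $\bar p_1$ and $\bar p_2$ be the corresponding averages of $p_j$. Then $\bar p_2/\bar p_1\leq(10/13)^{2-2H}<1$, so the choice $w=(\bar p_1w^{(2)}-\bar p_2w^{(1)})/(\bar p_1-\bar p_2)$ satisfies (\ref{weights}). We define
\begin{equation}\label{est}
\hat\theta=\sum_jw_j\Big(y_j-\frac{(y_{j+1}-y_j)^2-\mu_j}{\gamma_j}\Big),\qquad\hat a=(k/N)^{H-1}\,\hat\theta .
\end{equation}

\begin{lemma}\label{var}
If the $\xi_i$ are Gaussian, then $\E(\hat\theta-\theta)^2\leq C/n$, where $C$ depends only on $H$.
\end{lemma}
{\bf Proof: } Let $x_j=w_j/\gamma_j$, so that $|x|^2\leq C/n$. Write $J_q$ for the multiple Wiener--It\^o integral of order $q$. Then $\zeta_j=J_2(B_j)$, and the product formula (\cite{Nu}, Proposition 1.1.3) reads $J_2(B)^2=J_4(B\otimes B)+4J_2(B^2)+2\|B\|_\HS^2$. Thus
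$$\hat\theta-\theta=J_2\Big(\sum_jx_j\big(\gamma_jB_j-4(B_j')^2\big)\Big)-J_4\Big(\sum_jx_j\,B_j'\otimes B_j'\Big).$$
It suffices to show that both kernels have squared norm at most $C/n$.

The kernel $B_j'$ is the image of $A_j'$ under an orthogonal projection that does not depend on $j$. Since $\int\chi_j=0$,
$$|\langle A_j',A_l'\rangle_\HS|=\Big|\iint\chi_j(u)\chi_l(u')R(u-u')^2\,du\,du'\Big|\leq C(1+|j-l|)^{2H-3}.$$
So the kernel of order four has squared norm at most $\sum_{j,l}x_jx_l\langle A_j',A_l'\rangle_\HS^2\leq C|x|^2$.

For the kernel of order two, set $\Gamma_j=\gamma_jA_j-4A_j'\Pi A_j'$. Then
\begin{equation}\label{split}
\gamma_jB_j-4(B_j')^2=\Pi\Gamma_j\Pi+4\big(D_j'A_j'\Pi+B_j'D_j'\big)-\gamma_jD_j .
\end{equation}
We bound the three parts in turn.

{\it First part.} We have $\|\Gamma_j\|_\HS\leq C$ and $\Gamma_j=\int\kappa(u_1,\cdot)\otimes\kappa(u_2,\cdot)\,d\nu_j(u_1,u_2)$, where
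$$d\nu_j=\gamma_j1_{I_j}(u_1)\,du_1\,\delta_{u_1}(du_2)-4\chi_j(u_1)\chi_j(u_2)\sum_iKe_i(u_1)Ke_i(u_2)\,du_1du_2 .$$
This signed measure lives on $[j-1,j+1]^2$. Since $Ke_i\geq0$, its total variation is at most $\gamma_j+4\|K^*|\chi_j|\,\|^2\leq C$. Its total mass is zero, by the choice of $\gamma_j$. For $|j-l|\geq3$ the mean value theorem therefore gives
$$|\langle\Gamma_j,\Gamma_l\rangle_\HS|=\Big|\iint R(u_1-u_1')R(u_2-u_2')\,d\nu_j(u_1,u_2)\,d\nu_l(u_1',u_2')\Big|\leq C|j-l|^{2H-3}.$$
This is summable, so $\|\sum_jx_j\Gamma_j\|_\HS^2\leq C|x|^2$.

{\it Second part.} Fix $i$. The sequence $(E_{ji})_j$ takes values in $[0,1]$. By Lemma \ref{kernel}, it vanishes before the interval that supports $e_i$ and decreases from the next interval on. Hence $\sum_j(E_{ji}')^2\leq C$. For any Hilbert--Schmidt operators $S_j$, the Cauchy--Schwarz inequality gives
$$\Big\|\sum_jx_jD_j'S_j\Big\|_\HS^2=\sum_i\Big\|\sum_jx_jE_{ji}'S_j^*e_i\Big\|^2\leq C\sum_jx_j^2\|S_j\|_\HS^2 .$$
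Apply this with $S_j=A_j'\Pi$ and, after taking adjoints, with $S_j=B_j'$. Both bounds are at most $C|x|^2$.

{\it Third part.} Let $s_i=i\varepsilon$. We claim that
\begin{equation}\label{diag}
\Big|\sum_jw_jE_{ji}\Big|\leq C\varepsilon^H/n\qquad\mbox{for all }i\leq kn .
\end{equation}
If $s_i\geq n/4$, then (\ref{Ke}) gives $\sum_jE_{ji}\leq C\varepsilon\int_\R(\varepsilon+|u|)^{H-2}du\leq C\varepsilon^H$, and (\ref{diag}) follows. If $s_i<n/4$, write $\kappa(u,s)=c_Hu^{H-1}s^{-d}(1-s/u)^{d-1}$. For $j\geq n/2$ this yields
$$E_{ji}=\beta_i\,p_j\big(1+O(s_i/n)\big),\qquad\beta_i=\Big(c_H\int s^{-d}e_i(s)\,ds\Big)^2\leq C\varepsilon s_i^{-H}.$$
The main term cancels by (\ref{weights}), and the remainder contributes at most $C\varepsilon s_i^{1-H}n^{2H-3}\leq C\varepsilon/n$. This proves (\ref{diag}). Consequently $\|\sum_jw_jD_j\|_\HS^2\leq Ckn\,\varepsilon^{2H}n^{-2}\leq C/n$. \qed

\begin{theorem}\label{thm2}
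Let $H\in(\frac12,1)$ and $p\geq2$, and assume $\E|\xi_1|^{2p}<\infty$. For all $N\geq1$, $k\geq1$ and $n\geq16$, the estimator (\ref{est}) on the grid $t_j=jk/N$ is unbiased, and
$$\sup_a\big(\E_a|\hat a-a|^p\big)^{1/p}\leq C_p\,\big(n^{2H-1}T^{2-2H}\big)^{-1/2},$$
where $C_p$ depends only on $H$, $p$ and $\E|\xi_1|^{2p}$.
\end{theorem}
{\bf Proof: } The error $\hat\theta-\theta$ is a polynomial $Q(\xi)$ that depends neither on $a$ nor on the law of $\xi_1$. It is centered by the definition of $\mu_j$. Its total degree is at most four, and its degree in each variable is at most two. Expand it in products, over distinct indices, of factors $\xi_i$ and $\xi_i^2-1$. For Gaussian variables these products are orthogonal and have norm at least one. By Lemma \ref{var}, the sum of the squared coefficients is therefore at most $C/n$.

For a general law, group the terms according to their largest index:
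$$Q=\sum_i\big(\xi_iQ_i+(\xi_i^2-1)\tilde Q_i\big),$$
where $Q_i$ and $\tilde Q_i$ depend on $\xi_1,\dots,\xi_{i-1}$. The summands are martingale differences. The inequalities of Burkholder and Minkowski give
$$\|Q\|_{L^p}^2\leq C_p\sum_i\big(\|Q_i\|_{L^p}^2+\|\tilde Q_i\|_{L^p}^2\big).$$
Apart from their constant terms, $Q_i$ and $\tilde Q_i$ have the same form as $Q$, with one factor fewer in each product. After four such steps, $\|Q\|_{L^p}^2$ is bounded by a constant times the sum of the squared coefficients. Hence $\|\hat a-a\|_{L^p}\leq C_p\,n^{-1/2}(k/N)^{H-1}$, and $k/N=T/n$. \qed

\section{The sharp sampling condition}\label{threshold}

We return to the setting of \cite{BTT}, in which the walk runs for $N^\alpha$ steps. All designs are thus contained in $[0,N^{\alpha-1}]$. Here is our main result.

\begin{theorem}\label{thm3}
Let $H\in(\frac12,1)$ and $\alpha>0$, and assume (A). Let $k_N$ be integers with $k_0\leq k_N\leq N^\alpha/16$, and put $\Lambda_N=N^{\alpha+2H-2}k_N^{1-2H}$.
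\begin{description}
\item[(i)] With the infimum taken over all $k_N$-separated designs and all estimators,
$$\frac c{\Lambda_N}\leq\inf\,\sup_a\E_a(\tilde a-a)^2\leq\frac C{\Lambda_N}.$$
The upper bound is achieved by (\ref{est}) on the regular grid of spacing $k_N/N$.
\item[(ii)] There exist $k_N$-separated designs and estimators that are consistent for every $a$ if and only if $\Lambda_N\to\infty$. For a fixed $k_N=k\geq k_0$, this holds if and only if $\alpha>2-2H$.
\end{description}
Furthermore, if $\alpha>2-2H$, then for every fixed $k\geq1$ the estimator (\ref{est}) with $n=[N^\alpha/k]$ converges to $a$ almost surely and in every $L^p$, $p<\infty$.
\end{theorem}
{\bf Proof: } Let $\ell_j=N(t_j-t_{j-1})\geq k_N$. Then
$$\sum_j(t_j-t_{j-1})^{2-2H}\leq N^{2H-2}k_N^{1-2H}\sum_j\ell_j\leq\Lambda_N,$$
so $\FI\leq C\Lambda_N$ by Theorem \ref{thm1}. The lower bound in (i) follows from (\ref{risk}). On the regular grid with $n=[N^\alpha/k_N]$ we have $n^{2H-1}T^{2-2H}\geq\Lambda_N/2$, and Theorem \ref{thm2} gives the upper bound. This also proves sufficiency in (ii).

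If $\Lambda_N$ is bounded along a subsequence, then by (\ref{tv}) there are fixed values $a\neq a'$ with $d_{TV}(P_a,P_{a'})\leq\frac12$ along it. Consistency at both values would force this distance to tend to one. This proves necessity.

Finally, for fixed $k$, Theorem \ref{thm2} gives $\E|\hat a-a|^p=O(N^{p(1-H-\alpha/2)})$ for every $p\geq2$. When $\alpha>2-2H$ this tends to zero, and for large $p$ it is summable in $N$. The Borel--Cantelli lemma completes the proof. \qed

\begin{remark}
Theorems \ref{thm1} and \ref{thm2} together with (\ref{risk}) show that (\ref{main}) has the exact order on every $k_0$-separated regular grid with $n\geq16$. If $k_N=[N^\beta]$ with $0<\beta<\alpha$, the condition in (ii) becomes $\alpha>2-2H+\beta(2H-1)$.
\end{remark}

A constant amount of subsampling does not make the walk statistically close to the Rosenblatt process. This is why the walk had to be treated directly.

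\begin{prop}\label{sing}
Let the $\xi_i$ be Gaussian and let $k$ be fixed. The total variation distance between the laws of the walk and of the Rosenblatt process at the times $jk/N$, $j\leq n$, tends to one as $n\to\inf ty$.
\end{prop}
{\bf Proof: } We use the units of Section \ref{upper}. Let $\gamma=4\|K^*\chi_j\|^2$ and $\mu=2\|A_j'\|_\HS^2$, which do not depend on $j$. Consider the following function of the increments:
$$S=n^{-1/2}\sum_{j<n}\big(\gamma\zeta_j-(\zeta_{j+1}-\zeta_j)^2+\mu\big).$$
For the Rosenblatt process, the proof of Lemma \ref{var} applies with $\Pi=\mathrm{Id}$, $D_j=0$ and $R(u_1-u_2)$ in place of $\sum_iKe_i(u_1)Ke_i(u_2)$. Only the kernel of order four and the first part of (\ref{split}) remain, and their bounds hold for arbitrary weights. Thus $\E S^2\leq C$.

For the walk, $\|A_j'\|_\HS^2\geq\|B_j'\|_\HS^2+\|D_j'\|_\HS^2$. Hence $\mu-\mu_j\geq2E_{j+1,\,kj+1}^2\geq c(k)>0$, because $\kappa(u,s)\geq c_H(u-s)^{d-1}$ for $s<u$. Therefore $\|S\|_{L^2}\geq\E S\to\infty$. Since $S$ is a polynomial of degree four in Gaussian variables, the Carbery--Wright inequality (\cite{CW}, Theorem 8) gives $\pr(|S|\leq x)\leq C(x/\|S\|_{L^2})^{1/4}$. So $|S|\to\infty$ in probability for the walk, while $S$ is tight for the process. \qed

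\noindent{\bf Comment: } Theorem \ref{thm1} is false without separation. Take Gaussian innovations and any design containing the time $2/N$. Then $Y_{2/N}=2a/N+c_N\,\xi_1\xi_2$ with $c_N>0$. Since $\pr(0<\xi_1\xi_2\leq x)/x\to\infty$ as $x\downarrow0$, inequality (\ref{tv}) forces $\FI=\infty$. This applies to the regular grids with $k=1$ and $k=2$. It does not identify the threshold for consistency on those grids. For $k<k_0$ we have shown that $\alpha>2-2H$ is sufficient, and we make no claim that it is necessary.

\vspace{0.5cm}
\noindent{\Large\bf Appendix: Estimates for the Rosenblatt kernel}
\vspace{0.3cm}

\begin{lemma}\label{kernel}
Let the step be $\varepsilon=1/N$, and put $s_i=i\varepsilon$. The function $Ke_i$ is nonnegative, vanishes on $(0,s_{i-1})$, decreases on $(s_i,\infty)$, and satisfies
\begin{equation}\label{Ke}
Ke_i(u)\leq C\varepsilon^{1/2}(u/s_i)^d\,(\varepsilon+|u-s_i|)^{d-1}.
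\end{equation}
For $N=1$ there are numbers $\pi_{mi}\geq0$, $1\leq i\leq m$, with $\sum_{i\leq m}\pi_{mi}\leq C$, such that for $u\in(m-1,m)$,
$$(Ke_i(u))^2+\int_{i-1}^i|\kappa(u,s)-Ke_i(u)|\,ds\leq\pi_{mi}.$$
\end{lemma}
{\bf Proof: } Since $d<\frac12$, the function $u^d(u-s)^{d-1}$ decreases in $u>s$. For $i\geq2$, the variable $s$ is comparable with $s_i$ on the support of $e_i$, and (\ref{Ke}) follows by integrating $(u-s)^{d-1}$. For $i=1$, the integral $\int_0^\varepsilon\kappa(u,s)\,ds$ is at most $Cu^d$ if $u\leq2\varepsilon$, and at most $Cu^{2d-1}\varepsilon^{1-d}$ otherwise. This again gives (\ref{Ke}).

Let $N=1$ and $u\in(m-1,m)$. By (\ref{Ke}), $(Ke_i(u))^2\leq C(m/i)^H(1+m-i)^{H-2}$. The sum of these bounds is $O(m^{H-1})$ over $i\leq m/2$ and $O(1)$ over $i>m/2$.

The integral in the statement is at most $2Ke_i(u)\leq C$, which suffices for $i\in\{1,m-1,m\}$. For the other values of $i$, note that $Ke_i(u)$ is the mean of $\kappa(u,\cdot)$ on $(i-1,i)$. The integral is then at most
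$$\sup_{i-1<s<i}|\partial_s\kappa(u,s)|\leq C(m/i)^d(m-i)^{d-1}\Big(\frac1i+\frac1{m-i}\Big)\leq C\big(i^{-1-d}+(m-i)^{d-2}\big),$$
and the sum of these bounds is at most $C$. \qed

For an interval $I$ put
$$[f]_I^2=\iint_{I\times I}\frac{(f(u)-f(u'))^2}{|u-u'|^{1+H}}\,du\,du',\qquad[f]=[f]_\R .$$
Up to positive constants, $[f]^2$ equals $\int|\hat f(\lambda)|^2|\lambda|^Hd\lambda$, and $\|K^*g\|^2=\iint g(u)g(u')R(u-u')\,du\,du'$ equals $\int|\hat g(\lambda)|^2|\lambda|^{-H}d\lambda$. Hence, for $g\in L^2(0,T)$ extended by zero,
\begin{equation}\label{dual}
\|K^*g\|=c\,\sup\big\{\langle g,f\rangle:\ f\in C_c^\infty(\R),\ [f]\leq1\big\}.
\end{equation}

\begin{lemma}\label{sob}
Let $r=2/(1+H)$. For $g\in L^2(0,T)$ we have $\|K^*g\|\leq C\|g\|_r$. If $g_1,\dots,g_q\in L^2(0,T)$ have integral zero and are supported in disjoint intervals, then
$$\Big\|K^*\sum_hg_h\Big\|^2\leq C\sum_h\|g_h\|_r^2 .$$
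\end{lemma}
{\bf Proof: } With $r'=2/(1-H)$, the fractional Sobolev inequalities (\cite{DPV}, Theorems 6.5 and 6.7) state that
$$\|f\|_{L^{r'}(\R)}\leq C[f],\qquad\|f\|_{L^{r'}(0,1)}\leq C\big([f]_{(0,1)}+\|f\|_{L^2(0,1)}\big).$$
The first one and (\ref{dual}) give the first assertion. Apply the second to $f$ minus its mean, whose $L^2$ norm is at most $[f]_{(0,1)}$ by Jensen's inequality. After rescaling we obtain $\|f-f_I\|_{L^{r'}(I)}\leq C[f]_I$ for every bounded interval $I$, where $f_I$ is the mean of $f$ on $I$ and $C$ does not depend on $I$. If $g_h$ has integral zero and lives in $I^{(h)}$, then
$$\sum_h\langle g_h,f\rangle\leq C\sum_h\|g_h\|_r\,[f]_{I^{(h)}}\leq C\Big(\sum_h\|g_h\|_r^2\Big)^{1/2}[f],$$
and (\ref{dual}) concludes the proof. \qed

\end{document}
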